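\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\clconv}{\operatorname{cl\,conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Xd}{\mathcal{X}_{\bm d}}
\newcommand{\Xm}{\mathcal{X}^-_{\bm d}}
\newcommand{\Xh}{\widehat{\mathcal{X}}_{\bm d}}
\newcommand{\dx}{\bm d^\top\bm x}

\title{A short proof of the rank-one convexification\\
for quadratic optimization with sign indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the epigraph of a rank-one convex quadratic function whose variables
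have their signs recorded by binary indicators. Choi, Cepeda, G\'omez and Han
described its closed convex hull by comparing linear optimization problems over
the set and over a relaxation. We give a short, direct proof of their theorem.
First, we place arcs end to end on a circle and read off a convex combination of
feasible points. Then, one limit corrects the continuous variables. The argument
treats all coefficient vectors at once, and uses neither separation nor total
unimodularity.
\end{abstract}

\section{Introduction}

Given a vector $\bm d\in\R^n$, we consider the mixed-integer set
\begin{equation*}
\Xd:=\left\{(\bm x,\bm z,t)\in\R^n\times\{0,1\}^n\times\R:\;
t\ge(\dx)^2,\;\; x_iz_i\ge0,\;\; x_i(1-z_i)\le0,\;\; i\in[n]\right\}.
\end{equation*}
Its \emph{sign indicator constraints} force $z_i=1$ when $x_i>0$ and $z_i=0$ when
$x_i<0$, and leave $z_i$ free when $x_i=0$. A cost on $z_i$ therefore acts as a
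step function penalty on $x_i$. The main theorem of Choi, Cepeda, G\'omez and Han
\cite[Theorem~1]{CCGH} describes $\clconv(\Xd)$ by bounds on $\bm z$ and one
nonlinear inequality. It is the source of their conic relaxations for general
quadratic functions and for support vector machines with the 0--1 loss.

\paragraph{Contributions and outline}
We give a self-contained proof of this theorem for every $n$ and every $\bm d$.
The idea is to read the denominators of the inequality as probabilities. A random
variable that equals $y/p$ with probability $p$, and zero otherwise, has mean $y$
and second moment $y^2/p$. Thus, if $y=\dx\ge0$, we only need to round $\bm z$ so
that, with probability $p$, some term $d_ix_i$ is allowed to be positive. Arcs on
a circle provide such a rounding.

We recall the earlier proof and the origins of our tools in
\S\ref{sec:background}. The new proof is in \S\ref{sec:hull}, followed by an
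example and the one-sided variant, and \S\ref{sec:conclusions} concludes.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $\supp(\bm d)=\{i\in[n]:d_i\ne0\}$, and $\bm e_i$
is the $i$th unit vector. For $y\in\R$, we set $(y)_+=\max\{y,0\}$ and
$(y)_-=\min\{y,0\}$. The symbols $\conv$ and $\clconv$ stand for the convex hull
and its closure. Division by zero follows the rules $0/0=0$ and $a/0=+\infty$ for
$a>0$.

\section{Background on convexification}\label{sec:background}

\paragraph{Rank-one sets}
For the usual indicator constraints $x_i(1-z_i)=0$, the case $n=1$ is settled by
the perspective reformulation \cite{FG}, and the rank-one hull is due to
Atamt\"urk and G\'omez \cite{AG}. Extensions have been obtained through support
functions \cite{WGK}, disjunctive programming \cite{HG} and conic extended
formulations \cite{SK}.

For sign indicators, the only earlier proof we know is the one in \cite{CCGH}. It
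assumes $\bm d>\bm 0$ and shows that every linear objective has the same infimum
over $\Xd$ and over the proposed hull. After disposing of four unbounded or trivial
cases, it minimizes out the continuous variables, splits the remaining problem into
two linear programs, invokes total unimodularity, and rebuilds a mixed-integer
optimal solution. Zero and negative entries of $\bm d$ are handled afterwards by
further reductions. In our proof, one convex combination and one limit replace
these steps.

\paragraph{Constructive proofs}
The devices we use are known; our contribution is to combine them for $\Xd$.
Representing fractional variables by sets of the corresponding measure is
Zuckerberg's method for convex hull proofs \cite{Zuckerberg}, developed further in
\cite{GKRW,BS}. Placing intervals end to end modulo one is Madow's systematic
sampling \cite{Madow}, and it attains the Boole--Fr\'echet upper bound on the
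probability of a union \cite{Frechet}. The closest work in approach is that of
Shafiee and K{\i}l{\i}n\c{c}-Karzan \cite{SK}, who treat the usual indicator
constraints by rescaling continuous variables within a convex combination of binary
points, and by exploiting recession directions. Our final limit is the standard
recession argument. A version of it appears in \cite[Proposition~4(b)]{CCGH}, for
the one-sided set.

\section{Convexification of the rank-one set}\label{sec:hull}

Throughout this section, $\bm d\in\R^n$ is arbitrary. For $\bm z\in[0,1]^n$, let
\begin{equation*}
p_{\bm d}(\bm z):=\min\Big\{1,\;\sum_{i:\,d_i>0}z_i+\sum_{i:\,d_i<0}(1-z_i)\Big\}.
\end{equation*}
In this notation, the relaxation of \cite[Theorem~1]{CCGH} is
\begin{equation}\label{eq:hull}
\Xh:=\left\{(\bm x,\bm z,t)\in\R^n\times[0,1]^n\times\R:\;
t\ge\frac{(\dx)_+^2}{p_{\bm d}(\bm z)}+\frac{(\dx)_-^2}{p_{-\bm d}(\bm z)}\right\}.
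\end{equation}
Replacing $\bm d$ by $-\bm d$ exchanges the two fractions, and changes neither
$\Xd$ nor $\Xh$. Hence, when examining a given point, we may assume that
$\dx\ge0$, so that the second fraction vanishes.

\begin{proposition}[Validity]\label{prop:valid}
The set $\Xh$ contains $\Xd$, and is closed and convex.
\end{proposition}

\begin{proof}
Let $(\bm x,\bm z,t)\in\Xd$ with $\dx\ge0$. If $\dx>0$, then $d_ix_i>0$ for some
$i$. Either $d_i>0$ and $z_i=1$, or $d_i<0$ and $z_i=0$, so $p_{\bm d}(\bm z)=1$.
The inequality in \eqref{eq:hull} thus reads $t\ge(\dx)^2$, as it also does if
$\dx=0$. This proves the containment. Next, $p_{\bm d}$ is concave and continuous,
so
\[
\frac{(\dx)_+^2}{p_{\bm d}(\bm z)}=\sup_{c\ge0}\;\big\{2c\,\dx-c^2p_{\bm d}(\bm z)\big\}
\]
is a supremum of continuous convex functions on $\R^n\times[0,1]^n$. The same holds
for the second fraction. Their sum is therefore convex and lower semicontinuous,
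and $\Xh$ is its epigraph.
\end{proof}

\begin{theorem}[Choi, Cepeda, G\'omez and Han \cite{CCGH}]\label{thm:main}
For every $\bm d\in\R^n$, we have $\clconv(\Xd)=\Xh$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:valid} gives $\clconv(\Xd)\subseteq\Xh$. Conversely, let
$(\bm x,\bm z,t)\in\Xh$ with $\dx\ge0$, and put $p=p_{\bm d}(\bm z)$ and
$c=\dx/p\ge0$. If $p=0$, then $\dx=0$ because $t$ is finite, and $c=0$. In all
cases,
\begin{equation}\label{eq:moments}
pc=\dx\qquad\text{and}\qquad pc^2\le t.
\end{equation}

\emph{Step 1: a convex combination.}
For each $i\in[n]$, cut a circle of circumference one into two half-open arcs of
lengths $z_i$ and $1-z_i$. For a point $u$ of the circle, let $Z_i(u)$ be $1$ on
the first arc and $0$ on the second. Let $A_i$ be the first arc if $d_i>0$, and the
second if $d_i<0$. Rotate the cuts so that the arcs $A_i$, $i\in\supp(\bm d)$, lie
end to end, wrapping around if necessary. Their union $A$ then has length $p$.
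Define
\[
\bm X(u)=\begin{cases}
(c/d_i)\,\bm e_i&\text{if $i$ is the smallest index with $u\in A_i$},\\
\bm 0&\text{if $u\notin A$},
\end{cases}
\qquad
T(u)=\big(\bm d^\top\bm X(u)\big)^2+t-pc^2 .
\]
On $A_i$, the sign of $c/d_i$ is the one permitted by $Z_i(u)$, and zero
coordinates are always permitted. Since $t\ge pc^2$, every point
$(\bm X(u),\bm Z(u),T(u))$ belongs to $\Xd$. Only finitely many distinct points
occur, so their average over the circle belongs to $\conv(\Xd)$. Moreover,
$\bm d^\top\bm X(u)$ equals $c$ on $A$ and $0$ elsewhere. By \eqref{eq:moments},
the average therefore has the form
\begin{equation}\label{eq:average}
(\bar{\bm x},\bm z,t)\in\conv(\Xd),\qquad\text{where }\;\bm d^\top\bar{\bm x}=\dx .
\end{equation}

\emph{Step 2: a limit.}
Let $\bm v=\bm x-\bar{\bm x}$, and set $\sigma_i=1$ if $v_i>0$ and $\sigma_i=0$
otherwise. As $\bm d^\top\bm v=0$, the point $(\bm v/\varepsilon,\bm\sigma,0)$ lies
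in $\Xd$ for every $\varepsilon>0$. Consequently,
\[
(\bm x,\bm z,t)=\lim_{\varepsilon\downarrow0}\;
\big[(1-\varepsilon)(\bar{\bm x},\bm z,t)+\varepsilon\,(\bm v/\varepsilon,\bm\sigma,0)\big]
\in\clconv(\Xd).\qedhere
\]
\end{proof}

The proof of the theorem is complete. The rest of the section illustrates the
construction and applies it to two related sets.

\begin{remark}[An example]
Let $\bm d=(1,-2)$, $\bm x=(5,1)$, $\bm z=(1/2,3/4)$ and $t=12$, so that $p=3/4$
and $c=4$. Step~1 produces three points of $\Xd$:
\[
\begin{array}{l|ccc}
\text{position of }u&\bm X(u)&\bm Z(u)&T(u)\\ \hline
A_1=[0,1/2)&(4,0)&(1,1)&16\\
A_2=[1/2,3/4)&(0,-2)&(0,0)&16\\
\text{outside }A&(0,0)&(0,1)&0
\end{array}
\]
With weights $1/2,1/4,1/4$, they average to $(\bar{\bm x},\bm z,12)$, where
$\bar{\bm x}=(2,-1/2)$. Step~2 then adds $\bm v=(3,3/2)$, which is orthogonal to
$\bm d$.
\end{remark}

\begin{remark}[The limit is needed]
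For $\bm d=(1,1)$, the point with $\bm x=(1,-1)$, $\bm z=\bm 0$ and $t=0$ lies in
$\Xh$. It is not in $\conv(\Xd)$, where $\bm z=\bm 0$ forces $\bm x\le\bm 0$.
\end{remark}

\paragraph{Connections with earlier work}
The construction also explains why \eqref{eq:hull} resembles the hull of Atamt\"urk
and G\'omez \cite{AG}: the two results have the same proof.

\begin{remark}[Usual indicators]
Replace the sign indicator constraints by $x_i(1-z_i)=0$, and replace both
denominators in \eqref{eq:hull} by $\min\{1,\sum_{i\in\supp(\bm d)}z_i\}$. This
function is concave and continuous, and equals one at feasible points with
$\dx\ne0$, so Proposition~\ref{prop:valid} still holds. In Step~1, let $A_i$ be the
arc of length $z_i$ for every $i\in\supp(\bm d)$. In Step~2, let $\sigma_i=1$ for
all $i$. The closed convex hull is thus given by $\bm z\in[0,1]^n$ and
$t\ge(\dx)^2/\min\{1,\sum_{i\in\supp(\bm d)}z_i\}$.
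\end{remark}

\paragraph{The one-sided set}
Let $\Xm\supseteq\Xd$ be obtained by dropping the constraints $x_iz_i\ge0$. This is
the set used for support vector machines in \cite{CCGH}. Put
$q_{\bm d}=p_{\bm d}$ if $\bm d\ge\bm 0$, and $q_{\bm d}\equiv1$ if $\bm d$ has a
negative entry. The next statement covers both parts of
\cite[Proposition~4]{CCGH}.

\begin{proposition}\label{prop:oneSided}
For every $\bm d\in\R^n$, the set $\clconv(\Xm)$ is given by \eqref{eq:hull} with
$q_{\pm\bm d}$ in place of $p_{\pm\bm d}$.
\end{proposition}

\begin{proof}
The proposed set is closed and convex as in Proposition~\ref{prop:valid}, and by
symmetry we again consider only points with $\dx\ge0$. At a point of $\Xm$ with
$\dx>0$, either $\bm d$ has a negative entry, or some $i$ has $d_i>0$ and $x_i>0$,
and hence $z_i=1$. In both cases $q_{\bm d}(\bm z)=1$, which proves validity.

Now let $(\bm x,\bm z,t)$ belong to the proposed set. If $\bm d\ge\bm 0$, then it
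lies in $\Xh=\clconv(\Xd)\subseteq\clconv(\Xm)$. Otherwise, choose $i$ with $d_i<0$
and let $\bar{\bm x}=(\dx/d_i)\,\bm e_i\le\bm 0$. Then
$(\bar{\bm x},\bm z',t)\in\Xm$ for every binary $\bm z'$, so
$(\bar{\bm x},\bm z,t)\in\conv(\Xm)$. Since $\bm d^\top\bar{\bm x}=\dx$ and
$\Xd\subseteq\Xm$, Step~2 finishes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We proved the rank-one hull theorem for sign indicators by writing each point of
the relaxation as a limit of explicit convex combinations. The proof also gives the
formula a meaning. Among all random binary vectors with mean $\bm z$, the
denominator $p_{\bm d}(\bm z)$ is the largest possible probability of a sign pattern
that allows $\dx>0$: the union bound shows that it cannot be exceeded, and the arcs
attain it.

\end{document}
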